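# Which Loss Weights Does Feedback Linearization Choose? A Semidefinite Formula for Hard Constrained PINN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback linearization (FL), the mechanism behind AdamFLIP, trains a physics-informed neural network (PINN) subject to the vanishing of several mean squared residuals. Its multipliers take the place of hand-tuned loss weights. We ask which weights it ends up using. Classical theory gives no answer, because such constraints generally admit no Lagrange multiplier.

We prove that, at a small constant step size $\eta$, the FL multipliers concentrate around $w^\star/\eta$. Here $w^\star$ **solves an explicit convex program with one semidefinite constraint**, built from a deflated neural tangent kernel. This gives the limiting value of each constraint loss, including its constant. For a natural measure of violation, these weights are at least as good as any fixed weights that are stable at the same step size, and they can be better by an arbitrarily large factor.

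The theorem covers FL, FL with momentum and the metric-compatible variant of AdamFLIP. It allows nonconvex problems and any number of constraints. It uses a random perturbation of size $\eta^p$, with $p$ as large as desired, and it is false without one.

## 1 Introduction

A PINN is usually trained on a weighted sum of mean squared residuals [2], and the outcome depends strongly on the weights [3]. Lu, Zhang, Mou, Li and Lin [1] avoid this choice. They keep one loss $f$ as the objective, require the other losses $h_i$ to vanish, and compute multipliers $\lambda_t$ by feedback linearization [4, 5]. The search direction $\nabla f+\sum_i\lambda_{t,i}\nabla h_i$ is still the gradient of a weighted loss, and [1, Remark 1] interprets the multipliers as an implicit penalty adjustment. This suggests a question: *which weights does the feedback law select, and are they good ones?*

For a regular constrained problem, the answer would be the Lagrange multipliers of the solution. Here that answer is unavailable, since a mean squared residual has zero gradient wherever it vanishes. Existing analyses either exclude this degeneracy [1, 5, 6] or prove stationarity bounds for a single degenerate constraint without determining the multiplier [7–10].

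**Our Contributions.** First, we identify the weights as the solution of a small convex program (Theorem 1). Without damping, their reciprocals solve a linear semidefinite program. Second, we obtain the leading constant of each constraint loss and its dependence on step size, momentum, gain and damping (Corollary 1 and Remark 3). Third, we compare FL with optimally tuned soft penalties (Proposition 1).

The mechanism is an edge-of-stability effect [11–15]. Our proof allows any number of eigenvalues at the stability threshold and an unbounded time horizon. It does not assume that the iterates start near the threshold or remain stable. Appendix A discusses earlier work, and Appendix B states the limitations.

## 2 Preliminaries: PINN Losses as Equality Constraints

Let $c_i:\mathbb R^n\to\mathbb R^{N_i}$, $i=1,\dots,q$, collect the residuals of the $i$-th constraint at $N_i\ge2$ collocation points. We normalize them so that the corresponding loss is $h_i=\frac12\|c_i\|^2$. The formulation of [1] is
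$$\min_\theta f(\theta)\quad\text{s.t.}\quad h_1(\theta)=\dots=h_q(\theta)=0.\tag{1}$$

**Forward Problem.** The objective is the physics loss. The initial and boundary losses give $q=2$ constraints.

**Inverse Problem.** The objective is the data loss, $\theta$ includes the unknown PDE coefficients, and the physics loss is a third constraint.

Write $c=(c_1,\dots,c_q)\in\mathbb R^N$, and let $A$ be its Jacobian. Problem (1) has the same solutions as the pointwise problem
$$\min_\theta f(\theta)\quad\text{s.t.}\quad c(\theta)=0.\tag{2}$$
For $y\in\mathbb R^N$, $y_i$ denotes the $i$-th block. For $w\in\mathbb R^q$, put $[w]=\operatorname{diag}(w_1I_{N_1},\dots,w_qI_{N_q})$. Then $J_h^\top\lambda=A^\top[\lambda]c$.

## 3 Feedback Linearization with Mean Squared Constraints

Fix a gain $K=\operatorname{diag}(\kappa_i)\succ0$, a momentum parameter $\beta\in[0,1)$, and numbers $\bar\epsilon\ge0$ and $p\ge2$. Starting from $\theta_1$ and $m_0=0$, consider
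$$
\begin{aligned}
\lambda_t&=-\big(J_hD_tJ_h^\top+\epsilon I\big)^{+}\big(J_hD_t\nabla f-Kh\big),&\epsilon&=\bar\epsilon\eta^3,\\
g_t&=\nabla f+J_h^\top\lambda_t,&\tilde g_t&=g_t+\eta^p\xi_t,\\
m_t&=\beta m_{t-1}+(1-\beta)\tilde g_t,&\theta_{t+1}&=\theta_t-\eta\chi_tD_tm_t.
\end{aligned}\tag{3}
$$
Functions are evaluated at $\theta_t$, and $^+$ is the pseudoinverse. The $\xi_t$ are independent and uniform on the unit ball. The scale $\eta^3$ is the one at which damping and step size have comparable effects. We treat two choices of metric.

**FL and FL-momentum.** Here $D_t=I$ and $\chi_t=1$. Up to a rescaling of the step size, these are the methods of [1, Section 3].

**AdamFLIP variant.** Here $\chi_t=(1-\beta^t)^{-1}$ and $D_t=\operatorname{diag}\big(1/(\sqrt{\bar v_{t-1}}+\delta)\big)$, where $\delta>0$, $\beta_2\in[0,1)$, $\bar v_0=0$, and coordinatewise
$$\bar v_t=\max_{1\le k\le t}\frac{1-\beta_2}{1-\beta_2^k}\sum_{j=1}^k\beta_2^{k-j}\tilde g_j^{\circ2}.$$
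This is [1, Algorithm 2], which uses the monotone moment estimate of [17], run at a constant step size.

**Remark 1 (Why a new analysis is needed).** Theorem 1 of [1] assumes that $J_h$ has full row rank on a compact set containing the iterates. Since $\nabla h_i=0$ wherever $h_i=0$, every $h_i$ is bounded away from zero on such a set. That theorem therefore cannot apply to (1). We impose the rank condition on $A$ instead.

## 4 The Weight Program: What Feedback Linearization Optimizes

At a point $\theta$ with metric $D$, define the tangent kernel and the least-squares multiplier of (2):
$$\Theta=ADA^\top,\qquad\mu=-\Theta^{-1}AD\nabla f.\tag{4}$$
Suppose that every block $\mu_i$ is nonzero. Let the $i$-th column of $E\in\mathbb R^{N\times q}$ equal $\mu_i/\|\mu_i\|$ in block $i$ and zero elsewhere. Define the *deflated kernel* and the heavy-ball stability threshold by
$$\Pi=\Theta-\Theta E(E^\top\Theta E)^{-1}E^\top\Theta,\qquad b=\frac{2(1+\beta)}{1-\beta}.\tag{5}$$
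The *weight program* is
$$\boxed{\ \min_{w\in(0,\infty)^q}\ F(w)=\sum_{i=1}^q\Big(\frac{\kappa_i\|\mu_i\|^2}{2w_i}+\frac{\bar\epsilon}{2}w_i^2\Big)\quad\text{s.t.}\quad\Pi^{1/2}[w]\,\Pi^{1/2}\preceq bI.\ }\tag{6}$$
It has a unique solution $w^\star$ by Lemma 1 below. The algorithm never forms $\Theta$, $\mu$ or $\Pi$.

**Remark 2 (Intuition).** Near a solution, $c_i\approx\mu_i/\lambda_i$, so the feedback law raises $\lambda_i$ as it shrinks $h_i$. Eventually the iteration begins to oscillate. The feedback suppresses oscillation in the $q$ directions that it controls, which is why $\Pi$ replaces $\Theta$. Oscillation in the other directions increases $h_i$ through the second-order term that linearization ignores. The balance between these effects is the optimality condition of (6).

### 4.1 Theoretical Guarantees

**Assumption 1 (Smoothness and regularity).** The functions $f,c$ are $C^2$ near a compact set $\mathcal C$, and $A$ has full row rank on $\mathcal C$. There is a constant $G$ such that $\theta_t\in\mathcal C$ and $\|g_t\|\le G$ for all small $\eta$, all $t$ and all values of the perturbations.

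**Assumption 2 (Active constraints).** At each KKT point of (2) in $\mathcal C$, every block of the multiplier is nonzero.

For $D_t=I$, the conditions on $\theta_t$ and $g_t$ hold automatically if $\mathcal C=\{\|c\|\le R_0\}$ with $R_0>\|c(\theta_1)\|$; see the note after Lemma 2. By compactness, there is $\mu_0>0$ such that
$$\theta\in\mathcal C,\quad\|c(\theta)\|+\|\nabla f(\theta)+A(\theta)^\top\nu\|\le\mu_0\quad\Longrightarrow\quad\min_i\|\nu_i\|\ge3\mu_0.\tag{7}$$
Let $\Theta_t,\mu_t,\Pi_t,w_t^\star$ be the objects (4)–(6) at $(\theta_t,D_t)$. If $\min_i\|\mu_{t,i}\|<\mu_0$, set $w_t^\star=(1,\dots,1)$ instead. By Lemma 2, this convention affects only an $O(\eta)$ fraction of the times averaged below.

**Theorem 1 (The limiting weights; proof in Appendix C).** *Under Assumptions 1 and 2, there are $C,\eta_0>0$ such that, for all $\eta\le\eta_0$ and $T\ge\eta^{-3}$,*
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\left[\min\big\{1,\|\eta\lambda_t-w_t^\star\|^2\big\}+\Big\|\frac{c(\theta_t)}{\eta}-[w_t^\star]^{-1}\mu_t\Big\|^2\right]\le C\eta^{1/7}.$$

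The theorem thus determines the residual at every collocation point, as well as the weights.

**Corollary 1 (The constraint floor).** *Let $\bar\epsilon=0$. Then $w_i^\star=b/s_i$, where $s$ is the unique solution of*
$$\min_{s\in\mathbb R^q}\ \sum_i\kappa_i\|\mu_i\|^2s_i\quad\text{s.t.}\quad[s]\succeq\Pi.\tag{8}$$
*In the setting of Theorem 1, with $s_{t,i}=b/w^\star_{t,i}$,*
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\left|h_i(\theta_t)-\frac{\eta^2}{8}\Big(\frac{1-\beta}{1+\beta}\Big)^2s_{t,i}^2\|\mu_{t,i}\|^2\right|=O\big(\eta^{2+1/14}\big).$$

**Proposition 1 (Comparison with fixed weights).** *Let $\theta^\star\in\mathcal C$ be a KKT point of (2). Fix $D\succ0$ and $w\in(0,\infty)^q$. Consider (3) without perturbation, with $D_t=D$, $\chi_t=1$ and constant weights $\lambda_t=w/\eta$. Suppose that, along a sequence $\eta\to0$, it has fixed points $\theta_\eta\to\theta^\star$ at which the linearized iteration has spectral radius at most one. Then, with all data evaluated at $(\theta^\star,D)$,*
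$$c(\theta_\eta)/\eta\to[w]^{-1}\mu,\qquad\Theta^{1/2}[w]\Theta^{1/2}\preceq bI,\qquad F(w^\star)\le F(w).$$
*On the other hand, $\min_iw_i^\star\le b/\operatorname{eig}_{q+1}(\Theta)$, where $\operatorname{eig}_j$ denotes the $j$-th largest eigenvalue.*

Without damping, $2\eta F$ is the leading term of the violation $\sum_i\kappa_i\|\mu_i\|\|c_i\|$. By this measure, no stable choice of soft penalty weights improves on FL. The last inequality limits the advantage: $q$ aggregated constraints remove at most $q$ stiff kernel directions.

**Remark 3 (The role of the hyperparameters).** Hold $(\theta,D)$ fixed.

- Without damping, (8) is unchanged when $K$ is multiplied by a positive number. Only the ratios of the gains affect the floor.
- Without damping, momentum multiplies every limiting constraint loss by $\big(\frac{1-\beta}{1+\beta}\big)^2$. For $\beta=0.9$, this factor is $1/361$.
- With damping, the unconstrained minimizer of $F$ is $w_i=(\kappa_i\|\mu_i\|^2/2\bar\epsilon)^{1/3}$. While it is feasible, the floor is $h_i\approx\frac12(2\epsilon\|\mu_i\|/\kappa_i)^{2/3}$. Scaling $K$ up has the same effect on (6) as scaling $\bar\epsilon$ down, so the floor saturates at the value in Corollary 1.

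## 5 Worked Examples

In both problems below, $D_t=I$, $\bar\epsilon=0$, $c(\theta)=\Theta^{1/2}\theta$ and $f=-\mu^\top c$, with constant $\Theta\succ0$ and $\mu$. Both assumptions hold.

**One constraint.** Take $\Theta=\operatorname{diag}(k,1)$ with $k\ge1$, and $\mu=(1,0)$. Then $\Pi=\operatorname{diag}(0,1)$ and $w^\star=b$. A fixed weight is stable only if $w\le b/k$, so FL lowers the constraint loss by a factor of $k^2$. As a check, substitution shows that the unperturbed recursion has the period-two orbit
$$c(\theta_t)=\frac\eta b\Big(1,\ (-1)^t\sqrt{\tfrac{\eta\kappa}{2b-\eta\kappa}}\Big),\qquad\lambda_t=\frac b\eta.$$

**The perturbation cannot be dropped.** In the same problem, take $\beta=0$, $\xi_t=0$ and $\theta_1=(1,0)$. The iterates remain on the first axis, $c(\theta_{t+1})=(1-\eta\kappa/2)c(\theta_t)$, and $\lambda_t\to\infty$.

**Two coupled constraints.** Let $N_1=N_2$ and $\Theta=\begin{pmatrix}k_{11}&k_{12}\\k_{12}&k_{22}\end{pmatrix}\otimes I$. Let $\mu_1,\mu_2$ be nonzero multiples of a unit vector $e$. Then $\Pi$ is obtained by replacing $I$ with $I-ee^\top$. The constraint in (8) becomes $s_i\ge k_{ii}$ and $(s_1-k_{11})(s_2-k_{22})\ge k_{12}^2$. Hence
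$$s_1=k_{11}+|k_{12}|\frac{\sqrt{\kappa_2}\,\|\mu_2\|}{\sqrt{\kappa_1}\,\|\mu_1\|},\qquad s_2=k_{22}+|k_{12}|\frac{\sqrt{\kappa_1}\,\|\mu_1\|}{\sqrt{\kappa_2}\,\|\mu_2\|}.$$
The gains matter only through the coupling $k_{12}$. In this example, at least $N_1-1$ eigenvalues lie at the threshold simultaneously.

## 6 Conclusion and Future Work

With mean squared constraints, feedback linearization behaves as a penalty method whose weights solve (6). It matches or improves on the best stable fixed weights, and it leaves an explicit constraint loss of order $\eta^2$. Natural next questions are the corresponding program for a nonmonotone Adam metric, and the grouping of collocation points that minimizes the value of (8).

## References

[1] B. Lu, R. Zhang, C. Mou, N. Li, G. Lin. AdamFLIP: Adaptive momentum feedback linearization optimization for hard constrained PINN training. arXiv:2605.08408.

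[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[3] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. arXiv:2007.14527.

[4] V. Cerone, S. M. Fosson, S. Pirrera, D. Regruto. A new framework for constrained optimization via feedback control of Lagrange multipliers. *IEEE Trans. Automat. Control*, 2025.

[5] R. Zhang, A. Raghunathan, J. Shamma, N. Li. Constrained optimization from a control perspective via feedback linearization. arXiv:2503.12665.

[6] A. Williams, C. Leon, A. Scheinker. QP based constrained optimization for reliable PINN training. arXiv:2412.13403.

[7] C. Gong, X. Liu, Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. NeurIPS, 2021.

[8] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155.

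[9] M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957.

[10] D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580.

[11] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.

[12] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[13] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

[14] R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034.

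[15] F. Triggiano. Averaging principles for central flows at the edge of stability. arXiv:2612.30515.

[16] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[17] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[18] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.

## A Related Works: Feedback Multipliers and the Edge of Stability

The convergence results for FL [1, 4, 5] and for the related PINN method of [6] assume nondegenerate constraint gradients. Dynamic barrier descent [7] uses a one-sided feedback multiplier for a single constraint. Cao et al. [8] allow that constraint to degenerate, observe that the multiplier may diverge, and prove complexity bounds. Stochastic versions are studied in [9, 10]. These are upper bounds on stationarity measures, whereas Theorem 1 gives the asymptotic value of the multipliers for several interacting constraints. Wang, Yu and Perdikaris [3] design PINN weights from traces of kernel blocks. In our setting, the algorithm reaches kernel-dependent weights without computing the kernel.

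The edge of stability was documented in [11]. The idea that oscillation restores stability is due to Damian, Nichani and Lee [12], who treat one unstable eigenvalue. Cohen et al. [13] heuristically describe several unstable eigenvalues by a semidefinite complementarity problem. They also characterize a stationary RMSProp preconditioner by a semidefinite program. Remark 2 follows their viewpoint. Berthier [14] derives their flow formally, assuming that the limit stays in the stable region. Triggiano [15] proves an averaging theorem for gradient descent on structured losses with a fixed unstable direction. These works concern unconstrained optimizers. Lemmas 3 and 4 establish stability and complementarity for (3), whose update is in general neither a gradient nor Lipschitz near the feasible set.

The two-trajectory argument in Lemma 3 adapts an idea of Jin et al. [16]. The extrapolated sequence $\hat x_t$ below is a standard device for momentum methods [18].

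## B Discussion of the Limitations

The theorem does not cover [1, Algorithm 1], the version used in that paper's experiments. That version combines a Euclidean multiplier with a nonmonotone Adam metric. For the adaptive variant that we do cover, the formula uses the realized metric $D_t$, which can itself depend on the hyperparameters.

Assumption 1 requires fixed collocation points and at least as many parameters as constrained residuals. Assumption 2 excludes solutions at which $\nabla f=0$, such as a network that fits every loss exactly. The result is asymptotic: the constants depend on the conditioning of the kernel, and we have not optimized $\eta_0$ or the exponents. We report no numerical experiments.

## C Proof of Theorem 1

Throughout, $\eta$ is small. The positive constants $\gamma,C$ may change from line to line, but do not depend on $\eta,t,T$ or the perturbations.

Set $\theta_0=\theta_1$ and $D_0=D_1$. Since $\bar v_t$ is bounded and nondecreasing, $\gamma I\preceq D_t\preceq CI$. As in [1, Lemma 1], the quantities
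$$\Delta_t:=\|D_{t+1}-D_t\|+\|D_t-D_{t-1}\|+\beta^{t-1}$$
satisfy $\sum_t\Delta_t\le C$. Write $A_t=A(\theta_t)$ and introduce
$$y_t=c(\theta_t)/\eta,\qquad w_t=\eta\lambda_t,\qquad\nu_t=[w_t]y_t,\qquad z_t=\nu_t-\mu_t.$$
Then $g_t=\nabla f(\theta_t)+A_t^\top\nu_t$ and $A_tD_tg_t=\Theta_tz_t$. In particular, $\nu_t,z_t,m_t$ and $y_t-y_{t-1}$ are bounded.

The nonzero rows of $J_h$ are independent, and a zero row has $h_i=0$. Hence (3) gives $J_hD_tg_t=Kh-\epsilon\lambda_t$, that is,
$$y_{t,i}\cdot(\Theta_tz_t)_i=\eta\big(\tfrac{\kappa_i}2\|y_{t,i}\|^2-\bar\epsilon w_{t,i}\big).\tag{9}$$
Multiplication by $w_{t,i}$ gives
$$\nu_{t,i}\cdot(\Theta_tz_t)_i=\eta\big(\tfrac{\kappa_i}2\nu_{t,i}\cdot y_{t,i}-\bar\epsilon w_{t,i}^2\big).\tag{10}$$

For any sequence $x_t$, define
$$\hat x_t=\frac{x_t-\beta x_{t-1}}{1-\beta},\qquad\mathcal Hx_t=\hat x_{t+1}-\hat x_t=\frac{x_{t+1}-(1+\beta)x_t+\beta x_{t-1}}{1-\beta}.$$
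By (3), $\mathcal H\theta_t=-\eta D_t\tilde g_t+O(\eta\Delta_t)$. Taylor expansion at $\theta_t$ yields
$$\mathcal Hy_t=-\Theta_tz_t+O(e_t),\qquad\eta^{-1}\mathcal Hf(\theta_t)=-\nabla f(\theta_t)^\top D_tg_t+O(e_t),\tag{11}$$
where $e_t=\Delta_t+\eta^2+\eta(\|m_t\|^2+\|m_{t-1}\|^2)$. Finally, set
$$\alpha_t=\eta+\|m_t\|^2+\|m_{t-1}\|^2+\|g_t\|^2+\eta\bar\epsilon\|w_t\|^2+\eta^{-2}\Delta_t.$$
We have both $e_t\le\eta\alpha_t$ and $e_t\le C(\eta+\Delta_t)$.

**Lemma 1 (The weight program).** *Suppose $\gamma I\preceq\Theta\preceq CI$ and $\mu_0\le\|\mu_i\|\le C$. Let $\mathcal T=\ker E^\top$, $P=I-EE^\top$ and $S=P\Theta^{-1}|_{\mathcal T}$.*

1. *A positive $w$ is feasible for (6) if and only if $[w]\preceq bS$ on $\mathcal T$. Feasible points satisfy $w_i\le C$.*
2. *There is a unique minimizer, and $w_i^\star\ge\gamma$. Every feasible $w$ satisfies $\nabla F(w)\cdot(w^\star-w)\le-\gamma\|w-w^\star\|^2$.*
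3. *Changing $(\Theta,\mu)$ by $d$ within this class changes $w^\star$ by $O(\sqrt d)$.*

*Proof.* We have $\Pi E=0$ and $\Pi\Theta^{-1}u=u$ for $u\in\mathcal T$. Thus $\Pi$ equals $S^{-1}$ on $\mathcal T$ and vanishes on $\mathcal T^\perp$. Since $[w]$ commutes with $P$, the equivalence follows. Each block contains a nonzero vector of $\mathcal T$, because $N_i\ge2$. This gives $w_i\le b\|\Theta^{-1}\|$.

The vector with entries $b/\|\Theta\|$ is feasible, and $F(w)\ge\gamma/w_i$ for each $i$. A minimizer therefore exists and has $w_i^\star\ge\gamma$. The feasible set is convex and $F$ is uniformly strongly convex on it. Hence
$$\nabla F(w)\cdot(w-w^\star)\ge F(w)-F(w^\star)\ge\gamma\|w-w^\star\|^2.$$

For part 3, write feasibility as $\|[w]^{1/2}\Pi[w]^{1/2}\|\le b$. The matrix $\Pi$ changes by $O(d)$. Either minimizer, divided by $1+Cd$, is therefore feasible for the other program. It follows that the optimal values differ by $O(d)$, and the last display gives the claim. ∎

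**Lemma 2 (A priori bounds).** *For all values of the perturbations, $\|y_t\|\le e^{-\gamma\eta(t-1)}\|y_1\|+C$. If $T\ge\eta^{-3}$, then*
$$\|y_t\|\le C\quad(t\ge T-1),\qquad\sum_{t\le3T}\alpha_t\le C\eta T.\tag{12}$$

*Proof.* Put $d_t=y_t-y_{t-1}$ and $k_t=(\eta+\Delta_t)(1+\|y_t\|)$. Then $\hat y_t=y_t+\frac\beta{1-\beta}d_t$ and $d_{t+1}=\beta d_t+(1-\beta)\mathcal Hy_t$. From (11) we obtain
$$
\begin{aligned}
\tfrac12\|\hat y_{t+1}\|^2-\tfrac12\|\hat y_t\|^2&\le-\gamma\eta\|y_t\|^2+\eta\bar\epsilon\textstyle\sum_iw_{t,i}+\|d_t\|^2+C\|z_t\|^2+Ck_t,\\
(\|d_{t+1}\|^2-\|d_t\|^2)/(1-\beta)&\le-\|d_t\|^2+C\|z_t\|^2+Ck_t,\\
\mu_{t+1}\cdot\hat y_{t+1}-\mu_t\cdot\hat y_t&\ge z_t^\top\Theta_tz_t+\eta\bar\epsilon\|w_t\|^2-Ck_t.
\end{aligned}
$$
The first line uses (9), and the second uses convexity. The third uses $-\mu_t=z_t-\nu_t$, (10), and $\|\mu_{t+1}-\mu_t\|\le C(\eta+\Delta_t)$.

Define
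$$\Phi_t=\tfrac12\|\hat y_t\|^2+\frac{\|d_t\|^2}{1-\beta}-C_1\mu_t\cdot\hat y_t+C_2.$$
Choose $C_1\ge1$ to absorb the $\|z_t\|^2$ terms, and then $C_2$ so that $\Phi_t\ge1$. We have $\sqrt{2\Phi_t}=\|y_t\|+O(1)$. Since $\sum_iw_{t,i}-\|w_t\|^2\le q/4$,
$$\Phi_{t+1}-\Phi_t\le-2\gamma\eta\Phi_t+C(\eta+\Delta_t)\sqrt{\Phi_t}.$$
Concavity of the square root gives $\sqrt{\Phi_{t+1}}\le(1-\gamma\eta)\sqrt{\Phi_t}+C(\eta+\Delta_t)$. Iterating and using $\|y_1\|\le C/\eta$ proves the bounds on $y_t$.

By (10),
$$\nabla f(\theta_t)^\top D_tg_t=g_t^\top D_tg_t-\nu_t\cdot\Theta_tz_t\ge\gamma\|g_t\|^2+\eta\bar\epsilon\|w_t\|^2-C\eta\|y_t\|.$$
Sum the second identity in (11). Its left side telescopes to $O(1/\eta)$, so
$$\sum_{t\le3T}\big(\|g_t\|^2+\eta\bar\epsilon\|w_t\|^2\big)\le C(\eta T+1/\eta).$$
Together with $\sum\|m_t\|^2\le\sum\|\tilde g_t\|^2$ and $\eta^{-2}\le\eta T$, this proves (12). ∎

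*Note.* If $D_t=I$, summing (10) over $i$ bounds $\nu_t$, and hence $g_t$, whenever $\theta_t\in\mathcal C$. The first estimate then gives $\|c(\theta_t)\|\le\|c(\theta_1)\|+C\eta$ for as long as the iterates stay in $\mathcal C$. Induction proves the sufficient condition stated after Assumption 2.

Now fix $T\ge\eta^{-3}$ and the scales
$$L=\lceil\eta^{-6/7}\rceil,\qquad\tau=\eta L\asymp\eta^{1/7},\qquad\ell=\lceil\eta^{-1/6}\rceil,\qquad\rho=\eta^{1/6}.$$
Call $s\in[T,2T)$ *quiet* if $\sum_{t=s}^{s+\ell}\alpha_t\le\eta^{1/2}$. For such $s$ and $s\le t\le s+\ell$, (7) and (12) give
$$\|z_t\|\le C\eta^{1/4},\qquad\|\nu_{t,i}\|\ge3\mu_0,\qquad\|\mu_{t,i}\|\ge2\mu_0.\tag{13}$$
In particular, $w_{t,i}\ne0$. The reciprocals $\omega_{t,i}:=1/w_{t,i}$ satisfy
$$y_t=[\omega_t]\nu_t,\qquad\omega_{t,i}=\frac{\nu_{t,i}\cdot y_{t,i}}{\|\nu_{t,i}\|^2}.\tag{14}$$
Thus $\omega_t$ is a bounded Lipschitz function of $(y_t,\nu_t)$, even when $w_t$ is very large or negative. Call $s$ *good* if it is quiet and $(1-b\tau)w_s$ is feasible for (6) at time $s$.

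**Lemma 3 (Unstable weights are rare).** *The expected number of $s\in[T,2T)$ that are not good is at most $C\eta^{1/3}T$.*

*Proof.* By (12), at most $C\ell\eta^{1/2}T\le C\eta^{1/3}T$ times are not quiet. It suffices to show that each $s$ is quiet but not good with probability $O(\eta)$.

Relabel $s$ as $0$, and condition on every perturbation except $\xi_0$. This fixes $\theta_0,D_0,w_0$. We may suppose that the event occurs for some $\xi_0$. Write $A,D,\Theta,\mu,E,P,S$ for the objects at time $0$, and put $\Omega=[\omega_0]$.

On $\mathcal T$, the operator $\Omega S$ is self-adjoint for the inner product defined by $S$. Let $\pi_1\le\pi_2\le\cdots$ be its eigenvalues, with $S$-orthonormal eigenvectors $\mathbf a_j$. The eigenvalues are bounded, and
$$\pi_1<1/b-\tau.$$
Indeed, otherwise $\Omega\succeq(1/b-\tau)S^{-1}$ on $\mathcal T$. This implies $w_0>0$ and $(1-b\tau)[w_0]\preceq bS$, so time $0$ would be good.

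*Step 1: growth factors.* Factor
$$\pi_j\zeta^2+\big(1-\beta-\pi_j(1+\beta)\big)\zeta+\pi_j\beta=(\zeta-\zeta_j)(\pi_j\zeta-k_j),\qquad|\zeta_j|\le\sqrt\beta.$$
For $\pi_j\neq0$, this is possible because the roots have product $\beta$. For $\pi_j=0$, take $\zeta_j=0$. Evaluation at $\zeta=1$ shows that $|\pi_j|+|k_j|\ge(1-\beta)/2$. Put $R_j=|k_j/\pi_j|\in[0,\infty]$.

We claim that $R_1\ge1+\gamma\tau$. This is clear if $\pi_1=0$. Otherwise the nonzero roots solve
$$H(\zeta):=\frac{\zeta-1-\beta+\beta/\zeta}{1-\beta}=-\frac1{\pi_1}.$$
Here $H(1)=0$, $H(-1)=-b$, and $1\le H'\le1/(1-\beta)$ for real $|\zeta|\ge1$. The right side is either at least $\gamma$ or at most $-b-\gamma\tau$. The claim follows.

There are fewer than $N$ numbers $R_j$. After decreasing $\gamma$, we can therefore choose $R$ with
$$1+\gamma\tau\le R<\min\{R_1,2\},\qquad|R-R_j|\ge\gamma\tau\quad\text{for all }j.$$

*Step 2: two runs.* Take two values of $\xi_0$ for which time $0$ is quiet, and suppose their difference is parallel to $A^\top\Theta^{-1}\mathbf a_1$. Let $\partial$ denote differences between the runs. Put
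$$x_t=\theta_t/\eta,\qquad Y_t=A\,\partial x_t,\qquad\iota=\eta^p\|\partial\xi_0\|.$$
Then $Y_0=0$, and $Y_1$ is a multiple of $\mathbf a_1$ with norm comparable to $\iota$.

On both runs, Cauchy–Schwarz gives $\|x_t-x_0\|\le C\sqrt\ell\,\eta^{1/4}\le C\rho$ for $t\le\ell+1$. Quietness, (13) and (14) then give, for $0\le t\le\ell$,
$$
\begin{gathered}
\|m_t\|+\|g_t\|+\|\nu_t-\mu\|+\|\omega_t-\omega_0\|+\eta\bar\epsilon\|w_t\|^3\le C\rho,\\
\|\theta_t-\theta_0\|+\|D_t-D\|+|\chi_t-1|\le C\eta.
\end{gathered}\tag{15}
$$
Define
$$Z=\iota+\max_{1\le t\le\ell}R^{-t}\big(\|\partial\nu_t\|+\|Y_t\|\big),\qquad Z'=\max_{1\le t\le\ell+1}R^{-t}\|\partial x_t\|.$$
We have $\partial g_t=A_t^\top\partial\nu_t+O(\eta\|\partial x_t\|)$. Each coordinate of $\sqrt{\bar v_{t-1}}$ is a maximum of weighted root mean squares, so $\|\partial D_t\|\le C\max_{j<t}\|\partial\tilde g_j\|$. Hence $\partial g_t,\partial m_t,\partial D_t$ are all $O(R^t(Z+\eta Z'))$.

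Summing the increments of $\partial x_t$ gives $Z'\le C(Z+\eta Z')/\tau$, and therefore $Z'\le CZ/\tau$. It follows that $\partial g_t,\partial m_t,\partial D_t,\partial y_t,\partial\omega_t$ are $O(R^tZ)$.

Write $\simeq$ for equality up to $O(\rho R^tZ)$. By (15),
$$\partial y_t\simeq Y_t,\qquad\partial g_t\simeq A^\top\partial\nu_t,\qquad\partial x_{t+1}-\partial x_t\simeq-D\,\partial m_t.$$
Consequently, for $1\le t\le\ell$,
$$\mathcal HY_t\simeq-\Theta\,\partial\nu_t,\qquad E^\top\Theta\,\partial\nu_t\simeq0,\qquad PY_t\simeq\Omega P\,\partial\nu_t.\tag{16}$$
The first relation is the momentum recursion. The second is the difference of (10), using $\Theta_tz_t=A_tD_tg_t$ and the bound $\eta\bar\epsilon|\partial(w_{t,i}^2)|\le C\rho|\partial\omega_{t,i}|$ from (15). The third is the difference of (14), using $P[\partial\omega_t]\mu=0$.

*Step 3: the runs must almost coincide.* Let $v_t=PY_t$. By (16), $\mathcal H(Y_t-v_t)\simeq0$. Since $Y_t-v_t$ vanishes at $t=0,1$, it is $O(\rho R^tZ/\tau)$. Moreover,
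$$\partial\nu_t\simeq-\Theta^{-1}\mathcal Hv_t,\qquad v_t+\Omega S\,\mathcal Hv_t\simeq0.\tag{17}$$
Let $v_t^j$ be the coordinate of $v_t$ along $\mathbf a_j$, and put $V_t^j=v_t^j-\zeta_jv_{t-1}^j$. The last relation becomes $\pi_jV_{t+1}^j-k_jV_t^j\simeq0$.

If $R_j<R$, then $j\ne1$, $V_1^j=0$ and $|\pi_j|\ge\gamma$. Solve this recursion forward. If $R_j>R$, then $|k_j|\ge\gamma$. Solve it backward from $|V_{\ell+1}^j|\le C$. In either case, a geometric series with ratio at most $1-\gamma\tau$ gives
$$\max_{1\le t\le\ell+1}R^{-t}|V_t^j|\le C\big(\rho Z/\tau+R^{-\ell}\big).$$
The same bound holds for $R^{-t}\|v_t\|$, since $v_0=0$ and $|\zeta_j|\le\sqrt\beta$. By (17) and $\iota\le C\|v_1\|$, it also holds for $Z$.

Since $\rho/\tau\to0$, we conclude that
$$\iota\le Z\le CR^{-\ell}\le C\exp(-\gamma\eta^{-1/42})\le\eta^{p+1}.$$
Thus the event meets every line parallel to $A^\top\Theta^{-1}\mathbf a_1$ in a set of diameter at most $\eta$. By Fubini's theorem, its probability is $O(\eta)$. ∎

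Define
$$\psi_t=\frac12\sum_iw_{t,i}^\star\Big\|\hat y_{t,i}-\frac{\mu_{t,i}}{w_{t,i}^\star}\Big\|^2,\qquad\sigma_s^2=\tau\sum_{t=s}^{s+L}\alpha_t.$$
Since $\alpha_t\ge\eta$, we have $\sigma_s\ge\tau$.

**Lemma 4 (Progress over one window).** *There is a constant $\sigma_*>0$ such that, if $s$ is good and $\sigma_s\le\sigma_*$, then*
$$\psi_{s+L}\le(1-\gamma\tau)\psi_s+C\sigma_s^2.$$

*Proof.* Relabel $s$ as $0$ and write $\sigma=\sigma_s$. Freeze $\Theta,\mu,E,P,S,F,w^\star$ at time $0$. Cauchy–Schwarz and the definition of $\sigma$ give, for $0\le t\le L$,
$$\|\Theta_t-\Theta\|+\|\mu_t-\mu\|+\eta+e_t\le C\sqrt\eta\,\sigma.\tag{18}$$
We also have $\sum_{t=0}^Le_t\le\sigma^2$ and $L(\sqrt\eta\,\sigma)^2\le\sigma^3$.

Decompose $y_t=Er_t+u_t$, with $r_t\in\mathbb R^q$ and $u_t\in\mathcal T$. Set
$$w^\circ=(1-b\tau)w_0,\qquad r_i^\circ=\|\mu_i\|/w_i^\circ.$$
The vector $w^\circ$ is feasible, and the entries of $w^\circ$ and $r^\circ$ lie in $[\gamma,C]$. By (13), (14) and quietness, $\|u_t\|+\|r_t-r^\circ\|\le C\tau$ for $t=-1,0$. For $0\le k\le L$, put
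$$X_k=\sigma+\max_{-1\le t\le k}\big(\|u_t\|+\|r_t-r^\circ\|\big)+\sum_{t=-1}^k\|u_t\|^2.$$
Then $X_0\le C\sigma$. Suppose that $X:=X_k$ is at most a sufficiently small constant $X_*$. We will show that $X\le C\sigma$.

*Step 1: reduced equations.* For $0\le t\le k$, (9) is a uniformly positive definite linear system for $w_t$. The vector $w^\circ$ satisfies it up to $O(X)$. Thus $\|w_t-w^\circ\|+\|z_t\|\le CX$. By (11), this also gives
$$X_{k+1}\le CX_k\qquad(k<L).\tag{19}$$
Let $F_i'=\bar\epsilon w_i^\circ-\kappa_i(r_i^\circ)^2/2$, the $i$-th entry of $\nabla F(w^\circ)$. For $0\le t<k$, (9), (11) and (18) give
$$r_{t,i}\,\mathcal Hr_{t,i}+u_{t,i}\cdot\mathcal Hu_{t,i}=\eta F_i'+O(\eta X+e_t),\tag{20}$$
$$\Theta^{-1}\mathcal Hy_t+[w_t]y_t-\mu=O(\sqrt\eta\,\sigma).\tag{21}$$
Put $\bar w_{t,i}=\|\mu_i\|/r_{t,i}$ and $U_t=\|u_{t-1}\|+\|u_t\|+\|u_{t+1}\|$. Then $U_t\le3X$ and $\sum_{t<k}U_t^2\le CX$. Equation (20), and $E^\top$ applied to (21), give
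$$\mathcal Hr_{t,i}=-\frac{u_{t,i}\cdot\mathcal Hu_{t,i}}{r_{t,i}}+O(\sqrt\eta\,\sigma),\qquad w_{t,i}=\bar w_{t,i}-\frac{(E^\top\Theta^{-1}\mathcal Hy_t)_i}{r_{t,i}}+O(\sqrt\eta\,\sigma).$$
Substitute these into the projection of (21) onto $\mathcal T$. The result is
$$S\,\mathcal Hu_t+[\bar w_t]u_t=\mathcal Q(u_t,\mathcal Hu_t)+O(XU_t^2+\sqrt\eta\,\sigma),\tag{22}$$
where $\mathcal Q$ is the fixed, bounded bilinear map
$$\mathcal Q(u,u')=P\Theta^{-1}E\Big(\frac{u_i\cdot u_i'}{r_i^\circ}\Big)_{i\le q}+\Big[\Big(\frac{(E^\top\Theta^{-1}u')_i}{r_i^\circ}\Big)_{i\le q}\Big]u.$$

*Step 2: the oscillation nearly has period two.* Put $v_t=u_{t+1}+u_t$. We claim that
$$B:=\sum_{t=-1}^{k-1}\|v_t\|^2\le C(\tau^2+X^3).\tag{23}$$
By (22), the forcing $\mathcal Hu_t+S^{-1}[w^\circ]u_t$ has squared $\ell^2$ norm $O(X^3)$. Extending $u_t$ by zero for $t<-1$ adds two forcing terms of size $O(\tau)$.

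Diagonalize $S^{-1}[w^\circ]$ in an $S$-orthonormal basis. By feasibility, each eigenvalue $\pi$ lies in $[\gamma,b]$. The corresponding characteristic polynomial is
$$\zeta^2-\big(1+\beta-(1-\beta)\pi\big)\zeta+\beta=(\zeta-\zeta')(\zeta-\zeta''),\qquad|\zeta'|\le\sqrt\beta.$$
Nonreal roots have modulus $\sqrt\beta$. For real roots, evaluation at $\pm1$ gives $\zeta''\in[-1,1-\gamma]$.

The transfer function from the forcing to $v_t$ is $(1-\beta)(\zeta+1)/((\zeta-\zeta')(\zeta-\zeta''))$. Its impulse response has $\ell^1$ norm at most
$$\frac1{1-\sqrt\beta}\Big(1+\sum_{j\ge0}|1+\zeta''|\,|\zeta''|^j\Big)\le C,$$
including when $\zeta''=-1$. Young's convolution inequality proves (23).

Next, $(1-\beta)(\mathcal Hu_t+bu_t)=v_t+\beta v_{t-1}$. For a bounded $M\succeq0$, write $\|u\|_M^2=u^\top Mu$. Then
$$
\begin{aligned}
2u_t^\top Mv_t&=\|v_t\|_M^2+\|u_t\|_M^2-\|u_{t+1}\|_M^2,\\
2u_t^\top Mv_{t-1}&=\|v_{t-1}\|_M^2+\|u_t\|_M^2-\|u_{t-1}\|_M^2.
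\end{aligned}
$$
For $0\le j\le k$, telescoping and (23) yield
$$\sum_{t=0}^{j-1}u_t^\top M(\mathcal Hu_t+bu_t)=-\frac{\|u_j\|_M^2-\beta\|u_{j-1}\|_M^2}{2(1-\beta)}+O(\tau^2+X^3).\tag{24}$$

*Step 3: oscillation lowers the weights.* Let $Q_{j,i}=\sum_{t=0}^{j-1}\|u_{t,i}\|^2$. Divide (20) by $r_{t,i}=r_i^\circ+O(X)$ and sum. Using (24) with $M$ the projection onto block $i$, we find
$$r_i^\circ(\hat r_{j,i}-\hat r_{0,i})=bQ_{j,i}+\eta jF_i'+O(X^2).\tag{25}$$
The increment $r_j-r_{j-1}$ is a convex combination of $r_0-r_{-1}$ and the earlier values of $\mathcal Hr_t$. Hence $\hat r_j-r_j=O(\sigma+X^2)$. With $a_i=b\|\mu_i\|/(r_i^\circ)^3\ge\gamma$, it follows that
$$r_{j,i}=r_i^\circ+\frac{bQ_{j,i}}{r_i^\circ}+O(\sigma+X^2),\qquad\bar w_{j,i}=w_i^\circ-a_iQ_{j,i}+O(\sigma+X^2).\tag{26}$$

*Step 4: closing the estimate.* Take the inner product of (22) with $u_t$ and sum over $0\le t<j$. The remainder contributes $O(X^3+\sigma^{3/2}X^{1/2})=O(X^3+\sigma X)$.

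For the term containing $\mathcal Q$, let $\varphi(u)=-b\,u\cdot\mathcal Q(u,u)$. This is an odd cubic form, so
$$
\begin{gathered}
u_t\cdot\mathcal Q(u_t,\mathcal Hu_t)=\varphi(u_t)+O\big(U_t^2(\|v_t\|+\|v_{t-1}\|)\big),\\
\varphi(u_t)+\varphi(u_{t+1})=O(U_t^2\|v_t\|).
\end{gathered}
$$
The total contribution of this term is therefore $O(X^3+X^{3/2}B^{1/2})=O(\tau^2+X^3)$.

Define
$$\Gamma_j=\sum_{t=0}^{j-1}u_t^\top(bS-[w^\circ])u_t,$$
which is nonnegative by feasibility. Since $\sum_{t<j}Q_{t,i}\|u_{t,i}\|^2=\frac12Q_{j,i}^2+O(X^3)$, (26) gives
$$\sum_{t=0}^{j-1}u_t^\top(bS-[\bar w_t])u_t=\Gamma_j+\frac12\sum_ia_iQ_{j,i}^2+O(\sigma X+X^3).$$
Now apply (24) with $M=S$, and use $\|u_j\|_S^2-\beta\|u_{j-1}\|_S^2\ge\gamma\|u_j\|^2-CB$. We obtain
$$\Gamma_j+\gamma\big(\|u_j\|^2+\|Q_j\|^2\big)\le C(\sigma X+X^3)\qquad(0\le j\le k).\tag{27}$$
Together, (26) and (27) imply $X^2\le C(\sigma X+X^3)$. For small $X_*$, this gives $X\le C\sigma$. If $\sigma_*$ is small enough, (19) then gives $X_{k+1}\le X_*$. By induction,
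$$X_L\le C\sigma,\qquad\Gamma_L\le C\sigma^2.$$

*Step 5: descent.* Put $r_i^\star=\|\mu_i\|/w_i^\star$. With frozen data, $\psi_t$ becomes
$$\psi_t^\circ=\frac12\sum_iw_i^\star\big((\hat r_{t,i}-r_i^\star)^2+\|\hat u_{t,i}\|^2\big).$$
Since $w_i^\star(r_i^\circ-r_i^\star)=(w_i^\star-w_i^\circ)r_i^\circ$, (25) gives
$$\psi_L^\circ-\psi_0=b\sum_i(w_i^\star-w_i^\circ)Q_{L,i}+\tau\nabla F(w^\circ)\cdot(w^\star-w^\circ)+O(\sigma^2).$$
The first term is at most $b\Gamma_L\le C\sigma^2$, because $[w^\star]\preceq bS$ on $\mathcal T$. By Lemma 1, the second is at most $-\gamma\tau\|w^\circ-w^\star\|^2$. Also $\psi_0\le C(\|w^\circ-w^\star\|^2+\tau^2)$. Hence $\psi_L^\circ\le(1-\gamma\tau)\psi_0+C\sigma^2$.

Finally, (13) and (18) give $\|\mu_{L,i}\|\ge\mu_0$. Part 3 of Lemma 1 then gives $|\psi_L-\psi_L^\circ|\le C\eta^{1/4}\sigma^{1/2}$. This is $O(\sigma^2)$, because $\eta^{1/4}\le\tau^{7/4}\le\sigma^{3/2}$. ∎

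*Proof of Theorem 1.* By Lemmas 1 and 2, $\psi_t\le C$ for $t\ge T$. After enlarging $C$, Lemma 4 therefore gives, for every $s\in[T,2T)$,
$$\psi_{s+L}\le(1-\gamma\tau)\psi_s+C\sigma_s^2+C\,\mathbf 1\{s\text{ is not good}\}.$$
By (12), $\sum_s\sigma_s^2\le C\tau(L+1)\eta T\le C\tau^2T$. Summing over $s$ and applying Lemma 3 yields
$$\gamma\tau\sum_{s=T}^{2T-1}\mathbb E\psi_s\le C\big(L+\tau^2T+\eta^{1/3}T\big)\le C\tau^2T.$$
Thus the average of $\mathbb E\psi_s$ is $O(\tau)=O(\eta^{1/7})$. Since $\|y_s-\hat y_s\|^2\le C\alpha_s$, this bounds the residual term in the theorem.

At a good time, $\hat y_s=[w_s]^{-1}\mu_s+O(\tau)$, $\|\mu_{s,i}\|\ge2\mu_0$, and the entries of $w_s,w_s^\star$ lie in $[\gamma,C]$. Hence $\|w_s-w_s^\star\|^2\le C(\psi_s+\tau^2)$. The other times contribute $O(\eta^{1/3})$ to the truncated weight term. ∎

## D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For $w>0$, the constraint in (6) is equivalent to $\Pi\preceq b[w]^{-1}$. Also, $[s]\succeq\Pi$ forces $s>0$, because $\Pi$ is positive definite on $\mathcal T$ and every block contains a nonzero vector of $\mathcal T$. The substitution $s_i=b/w_i$ therefore gives (8).

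We have $h_i(\theta_t)=\frac12\eta^2\|y_{t,i}\|^2$, and both $y_t$ and $[w_t^\star]^{-1}\mu_t$ are bounded for $t\ge T$. The estimate follows from Theorem 1 and Cauchy–Schwarz. ∎

*Proof of Proposition 1.* At a fixed point, $A^\top[w]c/\eta=-\nabla f$. By (4), $[w]c/\eta=\mu(\theta_\eta,D)$, which gives the first limit. In particular $c(\theta_\eta)=O(\eta)$, so
$$\eta\nabla^2\Big(f+\sum_i\frac{w_i}\eta h_i\Big)(\theta_\eta)\to A^\top[w]A.$$
The nonzero eigenvalues of $DA^\top[w]A$ are those of $\Theta^{1/2}[w]\Theta^{1/2}$. For an eigenvalue $\pi>b$, the polynomial in Step 2 of Lemma 4 has a root below $-1$. This would contradict stability for small $\eta$.

Hence $\Pi\preceq\Theta\preceq b[w]^{-1}$. So $w$ is feasible for (6), and $F(w^\star)\le F(w)$.

Finally, $\Theta-\Pi$ has rank $q$, so Weyl's inequality gives $\operatorname{eig}_1(\Pi)\ge\operatorname{eig}_{q+1}(\Theta)$. Feasibility of $w^\star$ gives $(\min_iw_i^\star)\operatorname{eig}_1(\Pi)\le b$, which proves the last claim. ∎
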